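\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Random Matching with Type-Specific Minimums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random assignment with unit demand and strict preferences when agents have public types and an object may require a minimum number of agents of each type. With one type, the probabilistic serial mechanism with minimums is known to be SD efficient, anonymous, envy free, and weak strategyproof. With two types, its natural extension can be manipulated. We show that the failure can be repaired. In every feasible market with integer type-specific minimums and integer bounds on total enrollments, there is a mechanism that meets all constraints exactly and is SD efficient, weak strategyproof, and anonymous and envy free within types. The same holds for type-specific minimums under integer polymatroid capacities, including type-specific ceilings, if the constraints have no dead ends. The mechanism can be taken arbitrarily close to the natural extension. Its construction is finite, but we do not give a polynomial time algorithm.
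\end{abstract}

\section{Introduction}

Classical Athens chose its Council of Five Hundred by lot, and required fifty members from each of its ten tribes. Modern lotteries also come with rules about composition. A school may have to enroll a number of students from its neighborhood. A project may need two engineers and one accountant, which is a different requirement from needing three workers.

The standard tool for efficient and fair lotteries is the probabilistic serial (PS) mechanism of \citet{BM01}, in which agents eat probability shares of their best remaining objects. \citet{ST26} allow each object to have a minimum as well as a capacity. Their main theorem states that, under unit demand, their Minimums Probabilistic Serial (MPS) mechanism is SD efficient, anonymous, envy free, and weak strategyproof. \citet{Bojko20} had obtained the same properties. In both papers any agent can fill any minimum.

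This paper extends that theorem to minimums that only certain agents can fill. Each agent has a public type $k$, and object $j$ must receive at least $m_{kj}$ agents of type $k$. Types compete for the remaining seats. The natural candidate is the Generalized Constrained Probabilistic Serial (GCPS) mechanism of \citet{Balbuzanov22}. It is SD efficient and envy free within types. However, Example \ref{exa:fail} shows that a single positive minimum can make it fail weak strategyproofness.

Our main result, Theorem \ref{thm:main}, is that the four properties remain compatible, with anonymity and envy freeness required within types. It holds for every feasible system of integer type-specific minimums and integer bounds on total enrollments. It also holds for the other capacity constraints described in Section \ref{sec:model}. We call the mechanism \emph{Paced Probabilistic Serial (PPS)}, since it lets each type's eating speed depend on the reports. For any $\varepsilon>0$, its assignment probabilities can be kept within $\varepsilon$ of those of GCPS. With one type and bounds on individual objects, it is MPS.

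There are two obstacles. First, a type may have to abandon an object in order to fill its minimums. This leaves a fraction of a seat for which an agent may have no competitor, so that he can postpone eating it at no cost. Second, a type may have a fractional amount left to spend beyond its minimums, and only one of its members may want to spend it. We remove the first obstacle by slowing a type down shortly before it would abandon its objects. We remove the second by adjusting how earlier objects were divided between types. Each adjustment can create new manipulations, and most of the proof is devoted to showing that finitely many rounds remove them all.

The closest work with types is \citet{ASS20}. They allow lower and upper quotas on arbitrary sets of types, and prove that no mechanism in their model is SD efficient, envy free within types, and weak strategyproof. Their counterexample uses quotas on overlapping sets of types to leave one type with half seats. Our theorem shows that the impossibility does not extend to minimums on individual types combined with bounds on total enrollments. \citet{Bojko20} proves a related impossibility for noninteger quotas.

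Among positive results, \citet{FSZ18} extend PS to polymatroid constraints on supply, and prove weak strategyproofness for unit demand and matroids. Our constraints form an intersection of two polymatroids, one for the capacities and one for the types' minimums. The generalized PS of \citet{BCKM13} admits type-specific ceilings but no minimums. \citet{AB22} and \citet{EMZ21} treat efficiency and fairness under very general constraints, and \citet{MTT25} obtain large market incentive guarantees for GCPS in school choice. Type-specific floors and ceilings in school choice are studied by \citet{EHYY14}. We know of no earlier mechanism with our four properties under type-specific minimums.

We borrow two ideas from \citet{BM01}. One is eating at variable speeds. The other is to study the first object on which a misreport changes an agent's behavior, and to use integrality to find a second agent eating it. \citet{ST26} adapt the latter argument to minimums.

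\section{Model}
\label{sec:model}

There is a set $N$ of $n$ agents and a finite set $O$ of objects. Each agent $i$ needs exactly one object and has a strict ranking $\succ_i$ of $O$. The agents are partitioned into publicly known \textbf{types} $N_k$, $k\in K$, of sizes $n_k$. A \textbf{slot} is a pair $(k,j)\in G:=K\times O$. An agent ranks the slots of his type as he ranks the objects. A matrix $\mu\in\mathbb R_+^{N\times O}$ has \textbf{counts} $y_{kj}=\sum_{i\in N_k}\mu_{ij}$. We write $y(X)=\sum_{h\in X}y_h$ for $X\subseteq G$ and $y_k(E)=\sum_{j\in E}y_{kj}$ for $E\subseteq O$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

A market specifies minimums $m\in\mathbb Z_+^G$ and an integer polymatroid rank function $r:2^G\to\mathbb Z_+$. That is, $r$ is nondecreasing and submodular, with $r(\emptyset)=0$. The constraints are
\begin{align*}
\textstyle\sum_j\mu_{ij}&=1 &&\forall i\in N \tag{Demand}\\
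y(X)&\le r(X) &&\forall X\subseteq G \tag{Cap}\\
y_h&\ge m_h &&\forall h\in G. \tag{Min}
\end{align*}
Let $D$ be the set of zero-one matrices that satisfy them. A random allocation is \textbf{implementable} if it lies in the convex hull $\Delta D$. We make one assumption throughout.

\begin{assumption}[No dead ends]
\label{ass}
The vector $m$ satisfies (Cap). Moreover, suppose $y\ge m$ satisfies (Cap) and $y_k(O)\le n_k$ for all $k$. Then every type with $y_k(O)<n_k$ has a slot whose count can be raised without violating (Cap).
\end{assumption}

In the leading case the assumption is just feasibility.

\begin{prop}
\label{prop:cases}
The following constraints, with integer bounds, can be written in the form above so that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] Type-specific minimums together with bounds $\underline c_j\le\sum_ky_{kj}\le c_j$ on each object, provided some allocation satisfies them.
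\item[(b)] Type-specific minimums together with ceilings on a family of sets of slots that are pairwise nested or disjoint, provided $m$ respects the ceilings and some object is subject to no ceiling.
\end{enumerate}
\end{prop}
\begin{proof}
Appendix \ref{app:props}.
\end{proof}

Case (a) with one type is the unit demand model of \citet{ST26}. Case (b) includes school choice with capacities, type-specific floors and ceilings, and an outside option.

An \textbf{upper contour set} of $\succ_i$ consists of an object and all objects that $i$ prefers to it. We write $\mu_i\ge_i^{FOSD}\nu_i$ if $\mu_i(U)\ge\nu_i(U)$ for all such sets $U$. An allocation $\mu\in\Delta D$ is \textbf{SD efficient} if no other $\nu\in\Delta D$ has $\nu_i\ge_i^{FOSD}\mu_i$ for all $i$. This rules out gains from trade across types as well as within them. The allocation is \textbf{envy free within types} if $\mu_i\ge_i^{FOSD}\mu_{i'}$ whenever $i$ and $i'$ have the same type. Envy across types cannot be ruled out, since a minimum may reserve the only seat of the best object for one type.

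A \textbf{mechanism} $f$ maps preference profiles to $\Delta D$. It has either of the last two properties if all its outcomes do. It is \textbf{anonymous within types} if permuting the reports of agents of one type permutes the rows of the outcome accordingly. It is \textbf{weak strategyproof} if
\[
f_i(\succ_i',\succ_{-i})\ge_i^{FOSD}f_i(\succ)\quad\Longrightarrow\quad f_i(\succ_i',\succ_{-i})=f_i(\succ)
\]
for all profiles $\succ$, agents $i$, and reports $\succ_i'$.

\section{Eating paths with type-specific speeds}
\label{sec:paths}

We first reserve capacity for the minimums. Replace $r(X)$ by
\[
m(X)+\min_{X'\supseteq X}\{r(X')-m(X')\}.
\]
This is again an integer polymatroid rank function, and it imposes the same restrictions on vectors $y\ge m$. Thus we may assume that $r-m$ is nondecreasing.

Let $y$ satisfy (Cap). A set $X$ is \textbf{tight} if $y(X)=r(X)$. By submodularity the union of all tight sets is tight, and we call its slots \textbf{full}. A slot $h$ is \textbf{short} if $y_h<m_h$. The \textbf{budget} of type $k$ is
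\begin{equation}
B_k=n_k-(y\vee m)_k(O)=n_k-m_k(O)-y_k(O)+(y\wedge m)_k(O).
\label{eq:budget}
\end{equation}
It measures how much more the type can consume in excess of its minimums.

\begin{prop}
\label{prop:paths}
\begin{enumerate}
\item[(a)] If $y$ satisfies (Cap), so does $y\vee m$. A slot is full at $y$ if and only if it is not short and is full at $y\vee m$.
\item[(b)] $\Delta D$ is the set of nonnegative matrices satisfying (Demand), (Cap), and (Min).
\item[(c)] A nonnegative matrix lies weakly below an element of $\Delta D$ if and only if its row sums are at most one, its counts satisfy (Cap), and all budgets are nonnegative.
\end{enumerate}
\end{prop}
\begin{proof}
Appendix \ref{app:props}.
\end{proof}

\begin{defn}
A \textbf{schedule} $v=(v_k)_{k\in K}$ gives each type a speed $v_k:[0,\infty)\to[0,\infty)$. Each $v_k$ is a right-continuous step function with finitely many steps that is eventually equal to one. A slot of type $k$ is \textbf{available} if it is short, or if it is not full and $B_k>0$. In the \textbf{run} of $v$ at a profile, each agent of type $k$ eats his best available slot at speed $v_k(t)$. The \textbf{outcome} is the matrix reached when no slot is available.
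\end{defn}

By Proposition \ref{prop:paths}, a slot is available exactly when eating more of it is compatible with ending in $\Delta D$. Hence the outcome is implementable, and the schedule $v\equiv1$ gives GCPS.

\begin{prop}
\label{prop:eff}
The outcome of every schedule is SD efficient and envy free within types.
\end{prop}
\begin{proof}
Appendix \ref{app:props}.
\end{proof}

Type $k$ \textbf{exits} at the time $\tau_k$ when its budget reaches zero. Afterwards it eats only short slots, which leaves $y\vee m$ unchanged. By Proposition \ref{prop:paths}(a), it then neither affects nor is affected by other types. In particular, its speed after $\tau_k$ has no effect on the outcome.

A type with $m_k(O)=n_k$ exits at time zero. Its agents receive the ordinary PS allocation of the seats $m_k$, which is weak strategyproof \citep{BM01}. We leave such types out of $K$ from now on.

\begin{example}
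\label{exa:fail}
There are two types, $\{1,2\}$ and $\{3,4\}$. Objects $o_1,o_2,o_4$ have capacity one, and $o_3$ has capacity four. The only minimum is that $o_4$ needs one agent of the second type. Preferences are
\begin{align*}
1&: o_1\succ o_2\succ o_3\succ o_4\\
3&: o_1\succ o_3\succ o_2\succ o_4\\
2,4&: o_2\succ o_3\succ o_1\succ o_4.
\end{align*}
Under GCPS, $o_1$ and $o_2$ fill at time $1/2$, and agent 1 receives $(1/2,0,1/2,0)$.

Suppose instead that he reverses $o_1$ and $o_2$. Then $o_2$ fills at time $1/3$, and he moves to $o_1$. The second type exits at time $1/2$, when agent 3 has eaten half of $o_1$. Agent 1 finishes $o_1$ alone at time $5/6$. He receives $(1/2,1/3,1/6,0)$, which dominates his truthful lottery.
\end{example}

\section{Paced probabilistic serial mechanism}

By Proposition \ref{prop:eff}, we may use a different schedule at every profile without losing efficiency or fairness. A \textbf{plan} assigns a schedule to each profile. We improve plans by the following operation.

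\begin{defn}
\label{def:refine}
Given a plan, let $\Theta$ be the finite set of exit times of all types at all profiles, and fix $L>\max\Theta$. Choose small positive numbers $\rho(\tau)$, $\tau\in\Theta$, and $\sigma$. Choose a type $\ell$, the \textbf{leader}, and put $L_\ell=L$ and $L_k=L+1$ for $k\ne\ell$. At a profile with schedule $v$ and exit times $(\tau_k)$, the \textbf{refinement} of $v$ is
\[
\hat v_k(t)=\begin{cases}
\max\{v_k(t),\sigma\} & t<\tau_k-\rho(\tau_k)\\
\sigma & \tau_k-\rho(\tau_k)\le t<L_k\\
1 & L_k\le t<L_k+3n\rho(\tau_k)\\
0 & L_k+3n\rho(\tau_k)\le t<L+2\\
1 & t\ge L+2.
\end{cases}
\]
In the refinement with \textbf{boost} $\eta\in[0,\sigma]$, the speeds of all types other than $\ell$ are also multiplied by $1+\eta$ on $[0,L+1)$.
\end{defn}

Thus each type slows down just before it would have exited. It is later given a brief period in which to spend the rest of its budget, with the leader going first.

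\begin{defn}
\textbf{Paced Probabilistic Serial (PPS) mechanism.} Plan $0$ uses $v\equiv1$ at every profile. Plan $p+1$ is a refinement of plan $p$ with leader $\ell_p$, where $\ell_0,\ell_1,\dots$ cycles through $K$. For $p=0$ there is no boost. For $p\ge1$, the boost at a profile is $\eta_p(\tau)$, where $\tau$ is the exit time of $\ell_p$ at that profile under plan $p-1$, and $\eta_p$ is a positive decreasing function. After a fixed number of rounds, PPS returns the outcome of the last plan at the reported profile.
\end{defn}

\begin{thm}
\label{thm:main}
Fix a unit demand market satisfying Assumption \ref{ass} and a number $\varepsilon>0$. The constants and the number of rounds can be chosen so that PPS is SD efficient, anonymous within types, envy free within types, and weak strategyproof, and so that at every profile each of its assignment probabilities is within $\varepsilon$ of that of GCPS.
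\end{thm}
\begin{proof}
Efficiency and envy freeness follow from Proposition \ref{prop:eff}. The rest is proved in Appendices \ref{app:compare} and \ref{app:refine}.
\end{proof}

With one type the schedule does not affect the outcome. Theorem \ref{thm:main} therefore contains Theorem 1 of \citet{ST26}.

To see why slowing down helps, return to Example \ref{exa:fail}. Let the second type drop to speed $\sigma$ at time $1/2-\rho$, where $\sigma<\rho$ are small. Agent 3 now eats $o_1$ until it is full, so he gets more of it when agent 1 arrives late. The misreport costs agent 1 a share $\sigma/(3+3\sigma)$ of his best object, and the resulting lottery no longer dominates.

This does not help against an agent who is the only one spending his type's budget. His delay merely postpones his type's exit. The boost rewards an early exit instead. When other types eat faster, his fellow members get less of the contested objects and turn to short slots sooner, which leaves more of the budget to him.

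\begin{rem}
By Example \ref{exa:fail}, the theorem fails for $\varepsilon=0$. No mechanism has all the stated properties in general if we allow quotas on overlapping sets of types \citep{ASS20}, noninteger quotas \citep{Bojko20}, or multi-unit demand \citep{Kojima09}.
\end{rem}

\subsection{Implementation}

By Proposition \ref{prop:paths}(b), the outcome of PPS is a lottery over allocations that satisfy every constraint exactly. The constants depend only on the market and on $\varepsilon$, but our proof chooses them by considering all preference profiles. We therefore do not obtain a polynomial time algorithm, as \citet{ST26} do for one type. The losses that deter misreports may also be very small.

\section{Conclusion}

Type-specific minimums can make the natural eating mechanism manipulable. Under unit demand, integer polymatroid capacities, and no dead ends, an arbitrarily small change in its outcomes restores weak strategyproofness. Feasibility, SD efficiency, and fairness within types all continue to hold exactly. We leave two questions open. One is whether these properties can be attained in polynomial time. The other is whether they can be attained under type-specific ceilings that create dead ends.

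\appendix

\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:cases}, \ref{prop:paths}, and \ref{prop:eff}}
\label{app:props}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cases}}]
(a) For $E\subseteq O$, let
\[
q(E)=\underline c(E)+\min\{c(E)-\underline c(E),\ n-\underline c(O)\}.
\]
This is an integer polymatroid rank function with $q(O)=n$. Its bases are the enrollment vectors that sum to $n$ and lie between $\underline c$ and $c$. Let $r(X)$ be the value of $q$ on the set of objects appearing in $X$. Then (Cap) says that the enrollment vector lies in the polymatroid of $q$. The vector $m$ satisfies (Cap) because it lies below the counts of a feasible allocation. If $y(G)<n$, the enrollment vector is not a base, so some object can take more agents of any type.

(b) Add a ceiling of $n$ on each slot. Integer ceilings on nested or disjoint sets define an integer polymatroid. A type with $y_k(O)<n_k$ can always take more of the unconstrained object.
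\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:paths}}]
(a) Let $X_0$ consist of the slots in $X$ that are not short. Since $r-m$ is nondecreasing,
\[
(y\vee m)(X)\le r(X_0)+m(X\setminus X_0)\le r(X).
\]
It follows that short slots are not full. A slot that is full at $y$ is clearly full at $y\vee m$. Finally, suppose $h$ is neither short nor full at $y$. Raise $y_h$ slightly and apply the first claim. This shows that $h$ is not full at $y\vee m$.

(b) Take a maximal $y\ge m$ satisfying (Cap) and $y_k(O)\le n_k$ for all $k$. By Assumption \ref{ass} it has $y(G)=n$, so $r(G)\ge n$. The vectors $y\ge m$ that satisfy (Cap) and $y(G)=n$ are therefore the bases of the integer polymatroid with rank function
\[
r^\circ(X)=m(X)+\min\{r(X)-m(X),\ n-m(G)\}.
\]
The nonnegative matrices with such counts are the bases of an integer polymatroid on $N\times O$, in which the rank of a set is the value of $r^\circ$ on its slots. The matrices satisfying (Demand) are the bases of another. The common bases of two integer polymatroids form a polytope with integer vertices \citep{Edmonds70}.

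(c) Necessity is clear. For sufficiency, take a maximal $y^*\ge y\vee m$ satisfying (Cap) and $y_k^*(O)\le n_k$ for all $k$. Assumption \ref{ass} gives $y_k^*(O)=n_k$. Divide $y_k^*-y_k$ among the agents of type $k$ in proportion to their remaining demands, and apply (b).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:eff}}]
Let $\mu(t)$ be the run and $\mu$ its outcome. Suppose $\nu\in\Delta D$ differs from $\mu$ and dominates it. Let $t$ be the last time with $\mu(t)\le\nu$. Just after $t$, some agent $i$ eats an object $j$ with $\mu_{ij}(t)=\nu_{ij}$, so $\mu_{ij}>\nu_{ij}$. Dominance gives an object $j'\succ_ij$ with $\nu_{ij'}>\mu_{ij'}$. We can raise $\mu_{ij'}(t)$ and stay below $\nu$. So $j'$ is available to $i$ at time $t$, a contradiction.

Agents of one type have the same speed and the same available slots. Agent $i$ eats from an upper contour set $U$ of $\succ_i$ whenever any object in it is available to his type. Hence no agent of his type gets more of $U$.
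\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Comparing runs}
\label{app:compare}

The first lemma applies to any nonnegative step functions as speeds.

\begin{lem}
\label{lem:stable}
There is a constant $C$, depending only on the market, such that the runs of $v$ and $\hat v$ at the same profile satisfy
\[
\|\mu(t)-\hat\mu(t)\|_1\le C\sum_k\int_0^t|v_k(s)-\hat v_k(s)|\,ds\qquad\text{for all }t.
\]
\end{lem}
\begin{proof}
The condition $B_k\ge0$ is the system $y_k(E)\le n_k-m_k(O\setminus E)$, $E\subseteq O$. A slot is unavailable exactly when it appears in a binding inequality of this system or of (Cap). Divide time into at most $2|G|+1$ intervals on which availability is constant in both runs.

Suppose the distance between the runs is $\delta$ at the start of an interval. The slots unavailable in one run are covered by at most $|G|$ binding inequalities. So the other run can consume at most $|G|\delta$ more of them. An agent acts differently in the two runs only if, in one of them, he eats a slot that is unavailable in the other. Thus over the interval the distance grows by at most $4|G|\delta+n\sum_k\int|v_k-\hat v_k|$. Induction over the intervals gives the claim.
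\end{proof}

The \textbf{truncated run} of a schedule uses the speeds $w_k(t)=v_k(t)$ for $t<\tau_k$ and $w_k(t)=0$ for $t\ge\tau_k$. In it, every agent with positive speed eats his best slot that is not full. Such a slot exists by Assumption \ref{ass}. Unless stated otherwise, functions of time refer to truncated runs. We write $S(t)$ for the set of full slots.

A \textbf{deviation} is a profile together with a misreport by one agent. We call him agent 1 and call his type $A$. Given a plan, unprimed symbols refer to the truthful profile and primed symbols to the misreport. The outcomes are $\mu$ and $\mu'$. The deviation is \textbf{deterred} if $\mu_1'(U)<\mu_1(U)$ for some upper contour set $U$ of $\succ_1$. We seek a plan under which each deviation is deterred or leaves the outcome unchanged.

Suppose the truncated runs coincide up to a last time $t_0$, and $v=v'$ on a neighborhood of $[0,t_0]$. We then say that there is a \textbf{dispute}. Just after $t_0$ only agent 1 acts differently. He eats some object $a$ in the truthful run and a worse object in the misreport run. Let $g=(A,a)$, and let $U$ be the upper contour set of $a$. The slots he prefers to $g$ are full at $t_0$ in both runs, so $\mu_1(U\setminus\{a\})=\mu_1'(U\setminus\{a\})$. If the deviation is not deterred, then
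\begin{equation}
\mu_{1a}\le\mu_{1a}'\le\mu_1'(U)<1.
\label{eq:undeterred}
\end{equation}

Let $x(t)$ and $x'(t)$ be his consumption of $a$ by time $t$, and let $d(t)=\max\{x(t)-x'(t),0\}$ be his \textbf{shortfall}. Obtain $\tilde y(t)$ from $y'(t)$ by adding $d(t)$ to the count of $g$. Then $\tilde y(t)$ is nondecreasing in $t$. By \eqref{eq:undeterred} it lies below the counts of $\mu'$. Hence it satisfies (Cap), and its budgets $\tilde B_k(t)$ are nonnegative. Let $\tilde S(t)\supseteq S'(t)$ be its set of full slots. Since $\tilde y$ never violates (Cap), we have the following fact.
\begin{quote}
$(*)$ In the misreport run, nobody eats a slot of $\tilde S(t)$ at positive speed at time $t$, except possibly agent 1 eating $g$.
\end{quote}
We say that agent 1 \textbf{stays on $a$ until $b$} if he eats nothing else during $[t_0,b)$ in the truthful run. This allows periods in which his speed is zero.

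\begin{lem}
\label{lem:compare}
Consider an undeterred deviation with a dispute. Suppose agent 1 stays on $a$ until $b$, and $w\le w'$ on $[0,b)$. Then at every time $t\le b$:
\begin{enumerate}
\item[(a)] $S\subseteq\tilde S$, and $y_h\le\tilde y_h$ for all $h\notin\tilde S$. Hence $y\wedge m\le\tilde y\wedge m$.
\item[(b)] If $k\ne A$ and $w_k=w_k'$ on $[0,t)$, then $B_k\le B_k'$.
\item[(c)] $\sum_k(B_k-\tilde B_k)\ge\Gamma\ge0$, where $\Gamma:=r(\tilde S)-(y\vee m)(\tilde S)$.
\end{enumerate}
Parts (a) and (b) also hold for two runs at the same profile with $w\le w'$, taking $\tilde y=y'$ and allowing every type in (b).
\end{lem}
\begin{proof}
Suppose $S\subseteq\tilde S$ at all times before $t$. Let an agent other than 1 eat $h$ at a time $s<t$ in the truthful run, where $h\notin\tilde S(s)$. The slots he prefers to $h$ lie in $S(s)\subseteq\tilde S(s)$. By $(*)$, he also eats $h$ at time $s$ in the misreport run, and at least as fast. Agent 1 consumes the same in both runs before $t_0$, and his later consumption of $g$ is accounted for in $\tilde y$. So $y_h(t)\le\tilde y_h(t)$ for $h\notin\tilde S(t)$. At time $t$, submodularity now gives
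\[
\tilde y(S\setminus\tilde S)\ge y(S\setminus\tilde S)\ge r(S)-r(S\cap\tilde S)\ge r(S\cup\tilde S)-r(\tilde S).
\]
Thus $S\cup\tilde S$ is tight at $\tilde y$, and $S(t)\subseteq\tilde S(t)$. Since $S$ is constant just after $t$, the inclusion can never first fail. Full slots are not short, so $y\wedge m\le\tilde y\wedge m$. This proves (a).

Part (b) follows from (a) and \eqref{eq:budget}, since type $k$ has eaten the same total in both runs. For (c), the left side equals $(\tilde y\vee m)(G)-(y\vee m)(G)$. The slots of $\tilde S$ contribute $\Gamma$, and the others contribute nonnegative amounts. Proposition \ref{prop:paths}(a) gives $\Gamma\ge0$. For runs at the same profile, treat agent 1 like everyone else.
\end{proof}

We will use (b) as follows. While agent 1 stays on $a$, a type $k\ne A$ with $v_k=v_k'$ cannot be the first to violate $w\le w'$. Indeed, if $w\le w'$ before $\tau_k'\le b$ and $\tau_k>\tau_k'$, then (b) gives $B_k(\tau_k')\le0$, a contradiction.

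\begin{lem}
\label{lem:second}
Under the hypotheses of Lemma \ref{lem:compare}, suppose $d(b)>0$ and $w_k'(b)>0$ for all $k$. Then $g\notin S(b)$.
\end{lem}
\begin{proof}
Otherwise $g\in\tilde S(b)$. By \eqref{eq:undeterred}, agent 1 eats more of $a$ after time $b$ under the misreport, so $g\notin S'(b)$. Let $X=\tilde S(b)\setminus S'(b)$. Then $\tilde y(X)=r(\tilde S(b))-r(S'(b))$ is an integer. Anyone who has eaten a slot of $X$ in the misreport run is still eating it at time $b$. By $(*)$, this can only be agent 1 eating $g$. So $\tilde y(X)=x(b)$, which lies strictly between $0$ and $1$.
\end{proof}

\begin{defn}
An undeterred deviation is \textbf{idle} if $v=v'$ and the untruncated runs coincide. Suppose instead that it has a dispute, that $v\le v'$, and that for some $b>t_0$ agent 1 stays on $a$ until $b$ and $d>0$ on $(t_0,b]$. It is then
\begin{itemize}
\item \textbf{capacity-bound} if $g\in S(b)$, $w_A(b)>0$, and every type with $\tau_k'\le b$ has either $\tau_k\le\tau_k'$ or $v_k=0$ on a neighborhood of $[\tau_k',b]$;
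\item \textbf{budget-bound} if $b=\tau_A<\tau_A'$ and $v_k=v_k'$ for all $k\ne A$.
\end{itemize}
\end{defn}

\begin{lem}
\label{lem:classify}
If $v=v'$, an undeterred deviation is idle, capacity-bound, or budget-bound.
\end{lem}
\begin{proof}
Suppose first that the truncated runs differ, so that there is a dispute. Let $b$ be the first time $t>t_0$ such that either $t\in\{\tau_A,\tau_A'\}$, or $g\in S(t)$ and $v_A(t)>0$. Agent 1 stays on $a$ until $b$. His speeds in the two runs agree before $b$, so $d>0$ on $(t_0,b]$. By Lemma \ref{lem:compare}(b), $w\le w'$ on $[0,b)$, and $\tau_k\le\tau_k'$ for every $k\ne A$ with $\tau_k'\le b$. If $b<\min\{\tau_A,\tau_A'\}$, the deviation is capacity-bound. If $b=\tau_A<\tau_A'$, it is budget-bound.

It remains to exclude two cases. In the first, $b=\tau_A'$. In the second, the truncated runs coincide but the untruncated runs do not. Consider type $A$ in the untruncated runs, and measure time by the amount $s$ that each of its agents has eaten. In the first case, let $s_0$ correspond to $b$. In the second, let $s_0$ be the point where the runs separate, and let $g=(A,a)$ be agent 1's truthful choice there; \eqref{eq:undeterred} holds as before. Define $d$ and $\tilde y$ on this clock. In both cases $y\wedge m\le\tilde y\wedge m$ on the slots of $A$ at $s_0$, and $d>0$ just after $s_0$. Under the misreport, only short slots are available to $A$ from $s_0$ on.

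By \eqref{eq:undeterred}, $g$ is available at $s_0$ under the misreport. It is therefore short, and its final count is $m_g\ge1>\mu_{1a}'$. So another agent eats $g$ up to the point $s_1>s_0$ at which its minimum is met. Since $\tilde y_g\le m_g$ throughout, we get $d(s_1)=0$ and $\tilde y_g<m_g$ before $s_1$.

We claim that $y\wedge m\le\tilde y\wedge m$ persists until $s_1$. While it holds, $g$ is short in the truthful run, so agent 1 eats $g$, and $\tilde y$ accounts for this. Suppose another agent eats a slot $h$ with $\tilde y_h<m_h$ in the truthful run. The slots he prefers are not short at $y$, and hence not at $\tilde y$. They therefore differ from $g$ and are unavailable under the misreport. So he eats $h$ there too, which proves the claim.

Agent 1 thus eats $g$ throughout $[s_0,s_1)$ in the truthful run. Then $d$ is nondecreasing on this interval and $d(s_1)>0$, a contradiction.
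\end{proof}

\begin{lem}
\label{lem:budget}
A budget-bound deviation has the following properties.
\begin{enumerate}
\item[(a)] $\tau_k\le\tau_k'$ for all $k$.
\item[(b)] $m_g=0$, $d=B_A'$ on $[\tau_A,\tau_A']$, and $\mu_1'(U)=\mu_1(U)$.
\item[(c)] Let $t\in[\tau_A,\tau_A')$ with $w_A'(t)>0$, and let an agent $i\ne1$ of type $A$ eat $h$ at time $t$ in the misreport run. In the truthful run at time $t$, slot $h$ is short, and every slot that $i$ prefers to $h$ is short or full.
\end{enumerate}
\end{lem}
\begin{proof}
We have $w_A\le w_A'$. Agent 1 stays on $a$ forever, since $w_A=0$ after $\tau_A$. Lemma \ref{lem:compare}(b) gives (a), and also $B_k\le B_k'=\tilde B_k$ at all times for $k\ne A$. From $\tau_A$ on we have $B_A=0$, so Lemma \ref{lem:compare}(c) forces $\tilde B_A=0$ and $\Gamma=0$.

In (c), $(*)$ gives $h\notin\tilde S(t)$. Since $\tilde B_A$ cannot become negative, $\tilde y_h<m_h$, and hence $y_h<m_h$. The slots that $i$ prefers lie in $\tilde S(t)$, which is tight at $y\vee m$ because $\Gamma=0$. Proposition \ref{prop:paths}(a) now gives (c).

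For (b), take any $t$ as in (c). One exists because $B_A'(\tau_A)>0$. Since $B_A'(t)>0=\tilde B_A(t)$, we have $d(t)>0$ and $\tilde y_g(t)>m_g$. By \eqref{eq:undeterred}, $g$ is not full under the misreport. By the previous paragraph no other agent is eating it, so no other agent has eaten it. Thus $m_g<\tilde y_g(t)=x(t)<1$, and $m_g=0$. It follows that $B_A'-d=\tilde B_A=0$ on $[\tau_A,\tau_A']$. In particular $x'(\tau_A')=x(\tau_A)$. Slot $g$ is unavailable after $A$ exits, so $\mu_{1a}'=\mu_{1a}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Weak strategyproof}
\label{app:refine}

Call a plan \textbf{regular} if, at every profile, each type has speed one just before it exits. Plan $0$ is regular. To refine a regular plan, choose the numbers $\rho(\tau)$ in decreasing order of $\tau$, and then choose $\sigma$. Take each sufficiently small given the plan and the numbers already chosen, so that
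\[
\sigma\ll\rho(\tau)\ll\rho(\tau')\ll1\qquad\text{whenever }\tau<\tau'.
\]
There are finitely many deviations, so the arguments below impose finitely many requirements. Hats denote quantities after refinement. All estimates are uniform in the boost $\eta\in[0,\sigma]$.

On $[0,L]$, the speeds $\hat v$ and $w$ are arbitrarily close in $L^1$. By Lemma \ref{lem:stable}, the new run on $[0,L]$ is arbitrarily close to the old truncated run. The schedule that equals $w$ before $L$ and $\hat v$ afterwards has the old outcome. So the new outcome is also arbitrarily close to the old one.

We need a finer estimate too. Fix $\tau\in\Theta$. On $[0,\tau-\rho(\tau)]$, the $L^1$ distance between $\hat v$ and $w$ is at most a constant times $\sigma+\sum_{\tau''<\tau}\rho(\tau'')$. Hence
\begin{equation}
\|\hat\mu(t)-\mu(t)\|_1\le\rho(\tau)/4\qquad\text{for all }t\le\tau-\rho(\tau).
\label{eq:close}
\end{equation}
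By regularity, $B_k(\tau_k-\rho(\tau_k))$ lies between $\rho(\tau_k)$ and $n\rho(\tau_k)$. From then until $L_k$, the new speed of type $k$ is at most $2\sigma$. Therefore
\begin{equation}
\rho(\tau_k)/2\le\hat B_k(t)\le2n\rho(\tau_k)\qquad\text{for }\tau_k-\rho(\tau_k)\le t\le L_k.
\label{eq:reserve}
\end{equation}
In particular $\hat\tau_k>L_k$, and the new plan is regular.

\begin{lem}
\label{lem:refine}
Refine a regular plan, using the same boost at both profiles of a deviation.
\begin{enumerate}
\item[(a)] A capacity-bound deviation becomes deterred.
\item[(b)] A budget-bound deviation becomes deterred, capacity-bound, or budget-bound. The last is possible only if $\tau_k=\tau_k'$ for all $k\ne A$.
\item[(c)] If the deviation is budget-bound and $A$ is the leader, then it becomes deterred, or it remains budget-bound with $g\notin\hat S(\hat\tau_A)$ and $\hat w_A'(\hat\tau_A)=\hat v_A(\hat\tau_A)=1$.
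\end{enumerate}
\end{lem}
\begin{proof}
Suppose the deviation is undeterred after refinement. We first show that it still has a dispute over $a$. Choose $t_1\in(t_0,b)$ such that $v=v'$ on $[0,t_1]$ and neither old run has an exit in $(t_0,t_1]$. Exits up to $t_0$ are common to both runs, so $\hat v=\hat v'$ on $[0,t_1]$. By closeness, $\hat x(t_1)>\hat x'(t_1)$. Hence there is a dispute at a time $\hat t_0<t_1$, over $a$ or a better object. A better object would be full for type $A$ before $t_1$ in the truthful run. Speeds are equal and positive until then, so this contradicts Lemma \ref{lem:second}. The disputed object is therefore $a$, and $\hat d>0$ on $(\hat t_0,t_1]$ for as long as agent 1 stays on it.

\medskip
\emph{Part (a).} Choose $\gamma>0$, depending only on the old plan, such that $w_A>0$ and $d>0$ on $[b,b+\gamma]$ and there is no exit in $(b,b+\gamma]$. Take it small enough that the neighborhoods in the definition of capacity-bound contain $b+\gamma$.

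We claim that $\hat v\le\hat v'$ on $[0,b+\gamma]$. We may ignore the common boost. If $t<\tau_k'-\rho(\tau_k')$, the claim follows from $v_k\le v_k'$. Otherwise $\tau_k'\le b$. Then either $\tau_k\le\tau_k'$ or $v_k(t)=0$, and in both cases $\hat v_k(t)=\sigma$.

The set $S(b)$ contains $g$ and is almost tight at time $b$ in the new truthful run. On $[b,b+\gamma]$, agent 1 eats $g$ at a speed bounded away from zero unless it is full. So $g$ becomes full at some time $\hat b\le b+\gamma$. We have $\hat d(\hat b)>0$, by the first paragraph if $\hat b\le t_1$ and by closeness otherwise. All new speeds are positive before $L$, and no type has exited. This contradicts Lemma \ref{lem:second}.

\medskip
\emph{Part (b).} By Lemma \ref{lem:budget}(a) and $v\le v'$, we have $\hat v\le\hat v'$ at all times. Put $\rho=\rho(\tau_A)$ and $\rho'=\rho(\tau_A')$, so that $\rho\ll\rho'$. Let $\hat b$ be the first time at which $g$ is full or $A$ exits in the new truthful run. Agent 1 stays on $a$ until $\hat b$. Since $m_g=0$, he uses up budget as he eats. So \eqref{eq:reserve} gives $\hat b\le L_A+2n\rho$.

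By Lemma \ref{lem:budget}(b) and regularity, $d\ge\rho'$ on $[t_1,\tau_A'-\rho']$. By \eqref{eq:close}, $\hat d\ge\rho'/2$ there. Between $\tau_A'-\rho'$ and $L_A+2n\rho$, agent 1 eats at most $2\sigma(L+1)+2n\rho<\rho'/2$ under the misreport. Hence $\hat d>0$ on $(\hat t_0,\hat b]$.

Call a type \emph{delayed} if $\tau_k<\tau_k'$. Type $A$ is delayed. For a delayed type, \eqref{eq:reserve} gives $\hat\tau_k'>L_k+3n\rho(\tau_k)$. So $\hat w_k\le\hat w_k'$ before $L+2$. Moreover, if $\hat\tau_k'\le\hat b$, then $\hat v_k=0$ on a neighborhood of $[\hat\tau_k',\hat b]$. The other types have $\hat v_k=\hat v_k'$. By Lemma \ref{lem:compare}(b), $\hat w\le\hat w'$ on $[0,\hat b)$, and each of these types has $\hat\tau_k\le\hat\tau_k'$ if $\hat\tau_k'\le\hat b$.

If $\hat b<\hat\tau_A$, the deviation is thus capacity-bound. If $\hat b=\hat\tau_A$ and only $A$ is delayed, it is budget-bound. It cannot be budget-bound if another type is delayed, since that type has $\hat v_k\ne\hat v_k'$.

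It remains to exclude the case where $\hat b=\hat\tau_A$ and another type is delayed. Evaluate $\tilde S$, $\tilde B_A$, and $\Gamma$ in the new runs at time $L$. For $k\ne A$ we have $\hat B_k(L)\le\hat B_k'(L)$. This follows from Lemma \ref{lem:compare}(b) if $k$ is not delayed, and it holds strictly by \eqref{eq:reserve} if $k$ is delayed. Lemma \ref{lem:compare}(c) then gives $\tilde B_A<\hat B_A(L)-\Gamma$. Since $m_g=0$,
\begin{equation}
\hat\mu_{1a}'\le\hat x'(L)+\hat B_A'(L)=\hat x(L)+\tilde B_A<\hat x(L)+\hat B_A(L)-\Gamma.
\label{eq:gap}
\end{equation}
For each other agent $i$ of type $A$, let $h_i$ be a slot given by Lemma \ref{lem:budget}(c) for the old runs. By closeness, $i$ has eaten some of $h_i$ by time $L$ in the new misreport run. So all slots he prefers lie in $\tilde S$. In the new truthful run, $h_i$ remains short until $\hat\tau_A$, by closeness and because type $A$ eats arbitrarily little between $L$ and $\hat\tau_A$. In that period, the other agents of type $A$ therefore spend budget only on $\tilde S$. They spend at most $\Gamma$, because $\hat y\vee m$ satisfies (Cap). Agent 1 spends the rest on $a$, so $\hat\mu_{1a}\ge\hat x(L)+\hat B_A(L)-\Gamma$. Together with \eqref{eq:gap}, this contradicts \eqref{eq:undeterred}.

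\medskip
\emph{Part (c).} Now $\hat b\le L+2n\rho<L+1$, so every type has positive speed at $\hat b$ in the misreport run. By Lemma \ref{lem:second}, $g\notin\hat S(\hat b)$. Hence $\hat b=\hat\tau_A\in(L,L+2n\rho]$, and the claim follows from the proof of (b).
\end{proof}

\begin{lem}
\label{lem:boost}
Suppose a budget-bound deviation remains undeterred after a refinement with leader $A$ and no boost. Then every sufficiently small positive boost at the truthful profile strictly raises agent 1's probability of $U$.
\end{lem}
\begin{proof}
In this proof, unmarked symbols refer to the refined truthful run without boost, and starred symbols to the run with boost $\eta$. Quantities are evaluated at time $\tau_A$ unless stated otherwise. Before that time all speeds are positive and no type exits. By Lemmas \ref{lem:refine}(c) and \ref{lem:budget}:
\begin{itemize}
\item $g$ is not full and $m_g=0$;
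\item agent 1 has eaten a positive amount of $g$, and less than one unit in total;
\item for each other agent of type $A$, the best slot that is not full is short.
\end{itemize}
By Lemma \ref{lem:compare} for runs at the same profile, type $A$ exits no earlier in the starred run, and $S(t)\subseteq S^*(t)$ for $t\le\tau_A$. So whenever an agent eats a slot in the unstarred run, he also eats it in the starred run unless it is full there. For small $\eta$, Lemma \ref{lem:stable} shows that $g$ is not full at $\tau_A$ in the starred run. It suffices to prove $B_A^*>0$, since agent 1 then eats from $U$ for strictly longer. Suppose instead that $B_A^*=0$.

For $h\in S$, let $\theta_h$ be the time at which $h$ becomes full. Let $J$ consist of the slots $h\in S$ that are not full before $\theta_h$ in the starred run. Fix one of these times $\theta$, and let $Z$ be the set of slots full before $\theta$ in the starred run. The slots of $J$ with $\theta_h=\theta$ form the set $J_\theta=S(\theta)\setminus Z$. Each agent consumes at least as much of each of them in the starred run. Agents outside type $A$ consume at least $1+\eta$ times as much. On the other hand,
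\[
y^*(J_\theta)\le r(S(\theta)\cup Z)-r(Z)\le r(S(\theta))-r(S(\theta)\cap Z)\le y(J_\theta).
\]
So equality holds throughout. Thus $y(J)$ is an integer, only type $A$ consumes slots of $J$, and each agent consumes the same amount of each of them in both runs.

Since $B_A^*=B_A$, equation \eqref{eq:budget} and Lemma \ref{lem:compare}(a) give $y^*\wedge m=y\wedge m$ on the slots of $A$. So each agent also consumes the same amount of each short slot of $A$ in both runs. Call a slot of $A$ \emph{fixed} if it is short or lies in $J$.

We claim that an agent $i\ne1$ of type $A$ eats only fixed slots in the unstarred run. Otherwise, let $h$ be the last slot he eats that is not fixed. It is full at $\tau_A$, since otherwise it would be his best slot that is not full, which is short. So $h\in S\setminus J$. His best slot $h'$ outside $S(\theta_h)$ is fixed, because either he eats it next or $\theta_h=\tau_A$. Just before $\theta_h$ in the starred run, he eats a slot $h''$ that is worse than $h$ and at least as good as $h'$. Either $h''=h'$ or $h''\in J_{\theta_h}$, so $h''$ is fixed. In the starred run he eats $h''$ just before $\theta_h$, in addition to all the times at which he eats it in the unstarred run. He therefore consumes strictly more of it, a contradiction.

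Finally, $B_A=0$ says that $(y\vee m)_A(O)=n_A$. The fixed slots contribute an integer to this sum. The remaining slots are not short, include $g$, and are eaten only by agent 1. They contribute a number strictly between $0$ and $1$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
In passing from plan $p$ to plan $p+1$, take the constants so small that no probability changes by more than $\varepsilon2^{-p-1}$ and every deterred deviation stays deterred. After $\rho$ and $\sigma$ are chosen, choose the finitely many values $\eta_p(\tau)\le\sigma$ in increasing order of $\tau$. Take each sufficiently small given those already chosen. We show by induction that under each plan every deviation is deterred, idle, capacity-bound, or budget-bound, and that:
\begin{enumerate}
\item[(i)] a deviation that is capacity-bound under plan $p$ is deterred under plan $p+1$;
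\item[(ii)] one that is budget-bound under plan $p$ is deterred, capacity-bound, or budget-bound under plan $p+1$, the last only if every type other than $A$ has the same exit time at both profiles under plan $p$;
\item[(iii)] one that is budget-bound under plans $p-1$ and $p$, with $A=\ell_p$, is deterred under plan $p+1$.
\end{enumerate}

Lemma \ref{lem:classify} gives the classification for plan $0$. Consider a deviation that is undeterred under plan $p$.

\medskip
\emph{Case 1.} Either $p=0$, or $\ell_p$ has the same exit time at both profiles under plan $p-1$. Then both profiles get the same boost. If the deviation is idle, they get the same new schedule, and Lemma \ref{lem:classify} applies. Otherwise Lemma \ref{lem:refine} gives (i) and (ii). The hypothesis of (iii) cannot hold in this case.

\medskip
\emph{Case 2.} Under plan $p-1$, type $\ell_p$ has exit times $\tau\ne\tau'$ at the two profiles. We show that the deviation becomes deterred. It was not idle under plan $p-1$. By (i) and (ii) for the previous round, there are two possibilities. Either it is capacity-bound under plan $p$, or it is budget-bound under both plans, with $A=\ell_p$ and $\tau<\tau'$.

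Suppose refinement without boost deters it, as Lemma \ref{lem:refine}(a) guarantees for the first possibility. Then by Lemma \ref{lem:stable} it remains deterred under sufficiently small boosts. Otherwise, Lemmas \ref{lem:refine}(c) and \ref{lem:budget}(b) show that without boost agent 1 gets the same probability of $U$ at both profiles. By Lemma \ref{lem:boost}, the boost $\eta_p(\tau)$ strictly raises this probability at the truthful profile. The value $\eta_p(\tau')$ is chosen later. By Lemma \ref{lem:stable}, we can take it so small that its effect at the misreported profile is less than this gain. This completes the induction.

\medskip
The set of deterred deviations grows with $p$ and is finite, so it is constant from some plan $p^*$ on. Every type is the leader once in every $|K|$ rounds. By (i)--(iii), a deviation that is capacity-bound or budget-bound under plan $p^*$ would become deterred later. So there is none, and every deviation is deterred or idle under plan $p^*$. With $p^*$ rounds, PPS is therefore weak strategyproof.

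Its probabilities differ from those of plan $0$, which is GCPS, by less than $\varepsilon$. Finally, for a given schedule, permuting reports within a type permutes the run and leaves all exit times unchanged. By induction, every plan assigns the same schedule to the original and permuted profiles. Hence PPS is anonymous within types.
\end{proof}

\end{document}
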